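\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\Emm}{\mathcal{M}}
\newcommand{\Gee}{\mathcal{G}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Dumbbells and Thetas: Using Plane Graphs to Characterize\\ the Mutation Class of $\tilde{D}$ Quivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An explicit description of a quiver mutation class lets one recognize its members without searching for a sequence of mutations. For type $\tilde{D}$, such a description was obtained by Henrich and again, with the help of a graph neural network, by He et al. The latter has eighteen subtypes, and both proofs track mutations through the subtypes one at a time. In this paper, we give a short, self-contained proof. We use trivalent plane graphs with two bounded faces, which are dual to triangulations of a twice-punctured disk. By Euler's formula such a graph has one of three shapes, and all the subtypes can be read off from these shapes. Closure under mutation follows from two identities, and mutation equivalence follows by lengthening a single path.
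\end{abstract}

\section{Introduction}

The direct way to prove that a list of quivers is a mutation class has two steps. One mutates each member of the list to a standard quiver, and then checks that no mutation leads off the list. Both steps grow with the list. If the members can all be produced by one construction, however, each step has to be done only once.

We apply this idea to the extended Dynkin diagram $\tilde{D}_{n-1}$, whose mutation class was determined by \citet{henrich} and independently by \citet{he}. In the formulation of He et al., which is Theorem~\ref{thm:main} below, the class consists of ten \emph{paired types} and eight further types. We show that these are the quivers of trivalent plane graphs with two bounded faces and all leaves on the outside. After its trees are pruned away, such a graph is a dumbbell, a theta, or a loop nested inside a cycle. The list is long mainly because short cycles look different from long ones in the quiver. In the graph they can be treated alike, and so we never have to ask which subtype mutates into which.

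Our proof has three parts:
(1) We show by two computations that mutating the quiver amounts to flipping an edge of the graph (Lemma~\ref{lem:flip}).
(2) We derive the list of subtypes from the three shapes, with no mutations (Lemmas~\ref{lem:shapes} and~\ref{lem:types}).
(3) We bring every graph to a standard form by lengthening the bar of a dumbbell (Lemma~\ref{lem:stretch}).
We assume only elementary facts about plane graphs. In particular, we use neither the classifications in types $A$ and $D$ nor any theorem on triangulated surfaces.

\section{Background and Related Work}

\subsection{Explicit Mutation Classes}

Mutation comes from the cluster algebras of \citet{fz}. The mutation class of type $A$ is described by \citet{bv}, and that of type $D$ by \citet{vatne}, who follows the two-step plan above for four subtypes. \citet{henrich} handles several finite and affine types, including $\tilde{D}$, by working out how mutation moves between his families of diagrams. \citet{he} start from Vatne's theorem, reduce their eight new types to the paired types, and then examine the mutations of each of the eighteen subtypes. We keep their names for the subtypes.

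\subsection{Quivers and Surfaces}

The model we use is due to \citet{fst}, who built on work of \citet{gsv} and \citet{fg}. They identify type $\tilde{D}_{n-1}$ with the twice-punctured $(n-3)$-gon, and this is now a standard tool; see, for example, \citet{baur}. Our graphs are the dual graphs mentioned in Remark~2.9 of \citet{fst}, and our Definition~\ref{def:quiver} is their Definition~4.1 in dual form. The first half of Lemma~\ref{lem:flip} is the disk case of their Proposition~4.8. Their treatment covers all surfaces. It reduces that proposition to an inspection of glued puzzle pieces, quotes the connectedness of the flip graph from topology, and introduces tagged arcs to handle the arcs that cannot be flipped. We replace these three ingredients by short direct arguments.

Using a geometric model to obtain a list of quivers is also an existing idea. The type $A$ list is implicit in \citet{ccs}, and Vatne remarks that his list can be deduced from the model of \citet{schiffler}. We know of no earlier derivation of the $\tilde{D}$ list along these lines. Two further devices are classical: pruning a graph to its core \citep[see][]{wright}, and flipping edges to lengthen a path, which adapts the usual way of flipping a triangulated polygon to a fan \citep[see][]{stt}.

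\section{Preliminaries}

\subsection{Quivers and Quiver Mutation}

By a \emph{quiver} we mean a finite directed multigraph without oriented cycles of length one or two. Isomorphic quivers are identified. We record the arrows of a quiver as the formal sum $\sum_{i\to j} i\wedge j$, where $\wedge$ is bilinear and alternating. Adding quivers then means superimposing them and cancelling 2-cycles.

To \emph{mutate} $Q$ at a vertex $e$, write $Q=X\wedge e+e\wedge Y+R$. Here $X$ and $Y$ are sums of vertices, with repetition allowed, that have no vertex in common, and $e$ does not occur in $X$, $Y$ or $R$. The usual mutation rule then reads
\begin{equation}\label{eq:mutation}
\mu_e(Q)=e\wedge X+Y\wedge e+X\wedge Y+R .
\end{equation}
This operation is an involution. The quivers reachable from $Q$ by mutations form its \emph{mutation class}.

All our quivers are built from the expression
\[
\Delta(x,y,z)=x\wedge y+y\wedge z+z\wedge x ,
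\]
which is invariant under cyclic shifts and vanishes when two arguments agree. For distinct vertices, $\Delta(x,y,z)$ is an oriented triangle, $\Delta(x,y,0)$ is the arrow $x\to y$, and $\Delta(x,y,d+d')$ is a pair of oriented triangles sharing that arrow.

For $n\ge5$, the tree $\tilde{D}_{n-1}$ is obtained from a path on $n-2$ vertices by duplicating both end vertices. The following standard fact lets us speak of its mutation class.

\begin{lemma}\label{lem:trees}
All orientations of a tree lie in one mutation class.
\end{lemma}

\begin{proof}
To reverse one arrow $i\to j$, mutate once at each vertex on the same side of it as $i$, in an order that puts tails before heads. Each vertex is a source when its turn comes, so the mutations only reverse arrows. The arrow $i\to j$ is reversed once, and every other arrow twice or not at all.
\end{proof}

\subsection{Maps and Flips}

\begin{definition}
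A \emph{map} is a finite connected plane graph, with loops and multiple edges allowed, whose vertices have degree one (\emph{leaves}) or three (\emph{nodes}). We require at least one leaf and at least two nodes, and every leaf must lie in the unbounded face. An edge at a leaf is a \emph{leg}, and the other edges are \emph{inner}. If a node carries a loop, its remaining edge is the \emph{stem} of that loop.
\end{definition}

A stem is an inner edge, since there are at least two nodes. It belongs to only one loop, since there is a leaf.

Let $e$ be an inner edge that is not a loop, and let the edges at its two ends be $(e,a,b)$ and $(e,c,d)$ in clockwise order. The \emph{flip} at $e$ contracts $e$ and expands it the other way, so that its ends become $(e,b,c)$ and $(e,d,a)$; see Figure~\ref{fig:flip}. The result is a map with the same numbers of faces and inner edges. A second flip at $e$ undoes the first.

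\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=.9]
  \draw (-.5,0) -- node[above]{$e$} (.5,0);
  \draw (-.5,0) -- (-1.1,-.8) node[left]{$a$};
  \draw (-.5,0) -- (-1.1,.8) node[left]{$b$};
  \draw (.5,0) -- (1.1,.8) node[right]{$c$};
  \draw (.5,0) -- (1.1,-.8) node[right]{$d$};
  \fill (-.5,0) circle (2pt) (.5,0) circle (2pt);
  \draw[<->, thick] (2.3,0) -- (3.7,0);
  \begin{scope}[xshift=6cm]
    \draw (0,-.4) -- node[right]{$e$} (0,.4);
    \draw (0,-.4) -- (-1.1,-.8) node[left]{$a$};
    \draw (0,.4) -- (-1.1,.8) node[left]{$b$};
    \draw (0,.4) -- (1.1,.8) node[right]{$c$};
    \draw (0,-.4) -- (1.1,-.8) node[right]{$d$};
    \fill (0,-.4) circle (2pt) (0,.4) circle (2pt);
  \end{scope}
\end{tikzpicture}
\caption{The flip at $e$. A path through $a,b$ on the left becomes a path through $a,e,b$ on the right.}
\label{fig:flip}
\end{figure}

\section{Methods}

We attach a quiver to each map and show that mutations can be carried out on the map.

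\begin{definition}\label{def:quiver}
The \emph{weight} $\bar x$ of an edge $x$ is $0$ if $x$ is a leg, $x+\ell$ if $x$ is the stem of a loop $\ell$, and $x$ otherwise. The quiver of a map $G$ has the inner edges as its vertices and is given by
\[
Q(G)=\sum_{\text{nodes}}\Delta(\bar x,\bar y,\bar z),
\]
where $(x,y,z)$ lists the edges at the node in clockwise order.
\end{definition}

Note that a node with a loop or with two legs contributes zero.

\begin{lemma}\label{lem:flip}
Let $e$ be an inner edge of a map $G$. If $e$ is not a loop, then $\mu_e(Q(G))=Q(G')$, where $G'$ is the flip of $G$ at $e$. If $e$ is a loop, the same holds up to isomorphism with $G'$ the flip at its stem.
\end{lemma}

\begin{proof}
A loop and its stem enter $Q(G)$ only through their sum, so exchanging them is an automorphism of $Q(G)$. Hence the second claim follows from the first.

Use the labels of Figure~\ref{fig:flip}. The flip can create or destroy a loop only at an end of $e$, and the stem of such a loop is $e$. So only the weight of $e$ can change. The nodes other than the ends of $e$ therefore contribute the same terms to $Q(G)$ and $Q(G')$. These terms do not involve $e$, and by \eqref{eq:mutation} we may ignore them.

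Suppose first that no two cyclically consecutive edges among $a,b,c,d$ coincide. Then neither end of $e$ carries a loop in either map, and $\bar b+\bar d$ has no vertex in common with $\bar a+\bar c$. By \eqref{eq:mutation},
\begin{align*}
\Delta(e,\bar a,\bar b)+\Delta(e,\bar c,\bar d)
&=(\bar b+\bar d)\wedge e+e\wedge(\bar a+\bar c)+\bar a\wedge\bar b+\bar c\wedge\bar d\\
&\overset{\mu_e}{\longmapsto} e\wedge(\bar b+\bar d)+(\bar a+\bar c)\wedge e+\bar b\wedge\bar c+\bar d\wedge\bar a\\
&=\Delta(e,\bar b,\bar c)+\Delta(e,\bar d,\bar a),
\end{align*}
which is the contribution of the ends of $e$ in $G'$.

Now suppose that two consecutive edges coincide. Flips and mutations are involutions, so we may exchange $G$ with $G'$ and relabel to assume $b=c$. Then $a\ne d$, as otherwise $G$ would have no leaf. Thus $\bar a$ and $\bar d$ have no vertex in common, and
\begin{align*}
\Delta(e,\bar a,b)+\Delta(e,b,\bar d)
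&=\bar d\wedge e+e\wedge\bar a+\bar a\wedge b+b\wedge\bar d\\
&\overset{\mu_e}{\longmapsto} e\wedge\bar d+\bar a\wedge e+\bar d\wedge\bar a+\bar a\wedge b+b\wedge\bar d
=\Delta(e+b,\bar d,\bar a).
\end{align*}
This is again the contribution in $G'$, where $b$ is a loop with stem $e$.
\end{proof}

\section{Extracting Quivers from Maps}

The $\tilde{D}$ subtypes are assembled from type $A$ quivers and from the motifs of type $D$. We now locate these pieces in a map.

\subsection{The Mutation Class of \texorpdfstring{$A_n$}{An} Quivers}

Let $\Emm^A_n$ be the mutation class of a path on $n\geq1$ vertices. Its members are said to be of \emph{type $A$}. Following \citet{vatne}, we call a vertex of such a quiver \emph{connecting} if it has at most one neighbor, or has exactly two and forms a triangle with them.

\begin{lemma}\label{lem:type-a}
The quivers in $\Emm^A_n$ are exactly the $Q(T)$, where the map $T$ is a tree with $n$ inner edges. An inner edge is a connecting vertex of $Q(T)$ if and only if one of its ends carries two legs.
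\end{lemma}

\begin{proof}
Fix a path between two leaves of $T$. If an inner edge off the path meets the path, flipping it makes the path longer (Figure~\ref{fig:flip}). When no such edge remains, every node is on the path, and the quiver is an orientation of a path on $n$ vertices. By Lemmas~\ref{lem:trees} and~\ref{lem:flip}, the quivers $Q(T)$ form a nonempty subset of $\Emm^A_n$ that is closed under mutation. This subset must be all of $\Emm^A_n$.

The neighbors of $c$ in $Q(T)$ are the inner edges that share an end with $c$. Two of them are adjacent exactly when they meet $c$ at the same end. So $c$ is connecting exactly when all its neighbors are at one end.
\end{proof}

A \emph{rooted quiver}, in the terminology of \citet{bhl}, is a type $A$ quiver with a chosen connecting vertex. To \emph{attach} it at a vertex $c$ is to identify its root with $c$, all its other vertices being new. A \emph{doubly rooted quiver} is a type $A$ quiver with two chosen connecting vertices, which are distinct unless the quiver has only one vertex.

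A \emph{spiked path} is obtained from a directed path $b=x_1\to\dots\to x_k=a$ by completing any subset of its arrows to oriented triangles $x_i\to x_{i+1}\to c_i\to x_i$, called \emph{spikes}, and attaching a rooted quiver at each new vertex $c_i$. We write $P_k(b,a)$ for an arbitrary spiked path of this form.

Each of these has a counterpart in a map. A \emph{branch} is a tree hanging from a node by one edge, its \emph{root}; that node is not counted as part of the branch. A \emph{chain} is a path of inner edges $x_1,\dots,x_k$, possibly closed and containing no stem, with a branch at each of its $k-1$ intermediate nodes. The \emph{contribution} of a chain to $Q(G)$ is that of these nodes and their branches.

\begin{corollary}\label{cor:pieces}
The possible contributions are as follows.
\begin{enumerate}
\item[(i)] Branches other than legs contribute exactly the rooted quivers, with the same root.
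\item[(ii)] Chains $x_1,\dots,x_k$ contribute exactly the doubly rooted quivers, with roots $x_1$ and $x_k$.
\item[(iii)] Chains $x_1,\dots,x_k$ with all branches on the right contribute exactly the spiked paths $P_k(x_1,x_k)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Detach the branch or chain and close each loose end with a marked node carrying two legs. The new nodes contribute zero. We obtain an arbitrary tree with one, respectively two, marked nodes carrying two legs. Two such nodes lie on the same inner edge exactly when it is the only inner edge. So (i) and (ii) follow from Lemma~\ref{lem:type-a}.

In (iii), the $i$th intermediate node contributes $\Delta(x_i,x_{i+1},\bar c_i)$, where $c_i$ is the root of its branch. This is a bare arrow if $c_i$ is a leg and a spike otherwise. Now apply (i).
\end{proof}

\subsection{The Subtypes of \texorpdfstring{$D_n$}{Dn} Quivers}

Vatne's four subtypes are drawn with type $A$ pieces attached at connecting vertices. Shrinking one such piece to its connecting vertex $c$ leaves one of the following quivers, which we call a \emph{head at $c$}.

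\begin{center}
\begin{tabular}{ll}
\toprule
Type I & two vertices $d,d'$, each joined to $c$ by one arrow of either direction\\
Type II & $\Delta(c,d+d',c')$ or $\Delta(c',d+d',c)$, with a rooted quiver attached at $c'$\\
Type III & $c\to d\to c'\to d'\to c$, with a rooted quiver attached at $c'$\\
Type IV & $P_k(b,a)+\Delta(a,b,c)$ with $k\ge3$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{lem:heads}
Let $c$ be an inner edge, not a stem, that separates a map into two sides. Suppose that one side consists of either
\begin{enumerate}
\item[(a)] an end of $c$, with a branch and the stem of a loop hanging from it; or
\item[(b)] a cycle of length $k\ge2$ through an end of $c$, with a branch at each of its other nodes, where $c$ and the branches lie outside the cycle.
\end{enumerate}
Then this side contributes a head at $c$, and every head arises in this way.
\end{lemma}

\begin{proof}
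In (a), let $d$ be the stem, $d'$ the loop and $c'$ the root of the branch. The end of $c$ contributes $\Delta(c,d+d',\bar c')$ or $\Delta(\bar c',d+d',c)$, according to its cyclic order. If $c'$ is inner, this gives Type II. If $c'$ is a leg, it gives Type I with both arrows leaving $c$ or both entering $c$.

In (b), the cycle read counterclockwise from $c$ is a chain with all branches on the right. So the contribution is $P_k(b,a)+\Delta(a,b,c)$, which is Type IV for $k\ge3$. For $k=2$ the arrows between $a$ and $b$ cancel. What remains is Type III if $P_2(b,a)$ has a spike, and the last Type I head $b\to c\to a$ if it does not. By Corollary~\ref{cor:pieces}, all choices of rooted quivers and spiked paths occur.
\end{proof}

\section{Characterizing \texorpdfstring{$\tilde{D}$}{Affine D} Quivers}

\begin{theorem}[\citealp{henrich}; {\citealp[Theorem~6.1]{he}}]\label{thm:main}
Let $n\ge5$. A quiver on $n$ vertices lies in the mutation class of $\tilde{D}_{n-1}$ if and only if it is of paired type or of one of the Types \textup{V, Va, Vb, V$'$, Va$'$, Vb$'$, VI, VI$'$}.
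\end{theorem}

He et al.\ present the types by diagrams, which Table~\ref{tab:types} transcribes into formulas. Their diagrams for V$'$, Va$'$ and Vb$'$ have the letters $a$ and $b$ interchanged, and they write $c$ for our $e$ in Type VI. The ten paired types I-I, I-II, \dots, IV-IV are named after their two heads, and the doubly rooted quiver is the type $A$ piece that the two halves share.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Type & Quiver & Conditions\\
\midrule
Paired & a doubly rooted quiver with roots $c_1,c_2$, & \\
 & plus a head at $c_1$ and a head at $c_2$ & \\
V & $P_k(b,a)+\Delta(a,b,d+d')$ & $k\ge3$\\
Va & $P_k(b,a)+(a\to d\to b\to d'\to a)$ & $k\ge3$\\
Vb & $P_k(b,a)+\Delta(b,a,d+d')$ & $k\ge3$\\
V$'$, Va$'$, Vb$'$ & the formulas for V, Va, Vb, respectively & $k=2$, spike present\\
VI & $P_r(b,a)+P_s(b',a')+\Delta(e,b,a')+\Delta(e,b',a)$ & $r,s\ge2$\\
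VI$'$ & $\Delta(c,d+d',f+f')$ & rooted quiver attached at $c$\\
\bottomrule
\end{tabular}
\caption{The subtypes in Theorem~\ref{thm:main}. The pieces in each row share only the vertices indicated.}
\label{tab:types}
\end{table}

Fix $n\ge5$, and let $\Gee_n$ be the set of maps with two bounded faces and $n$ inner edges. We will show that the list in Table~\ref{tab:types} and the mutation class both equal $\{Q(G):G\in\Gee_n\}$.

\subsection{Three Shapes}

The \emph{core} of $G\in\Gee_n$ is what remains after vertices of degree one are deleted repeatedly. The map $G$ consists of its core and one branch at each vertex of degree two in the core.

\begin{lemma}\label{lem:shapes}
All these branches lie in the unbounded face of the core, and the core has one of the following shapes (Figure~\ref{fig:shapes}).
\begin{itemize}
\item \textup{Dumbbell:} two disjoint cycles, neither inside the other, joined by a path called the \emph{bar}.
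\item \textup{Theta:} a cycle with a single edge drawn across its interior.
\item \textup{Nested:} a cycle with a loop inside it, joined to it by the stem of the loop.
\end{itemize}
\end{lemma}

\begin{proof}
Each branch contains a leaf, which proves the first claim. By Euler's formula the core has one more edge than it has vertices, so $\sum_v(\deg v-2)=2$. Hence exactly two of its vertices have degree three. It therefore consists of three paths with common ends, or of two disjoint cycles joined by a path. By the first claim, every vertex of degree two lies on the unbounded face. In the case of three paths, this forces the middle path to be a single edge. If one of two cycles lies inside the other, it forces the inner cycle and the joining path to be single edges.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=.9]
  \draw[thick] (0,0) circle (.7);
  \draw[thick] (3,0) circle (.7);
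  \draw[thick] (.7,0) -- (2.3,0);
  \fill (.7,0) circle (2pt) (2.3,0) circle (2pt);
  \draw[dashed] (120:.7) -- (120:1.2) (240:.7) -- (240:1.2);
  \draw[dashed] (1.2,0) -- (1.2,.5) (1.8,0) -- (1.8,-.5) (3.7,0) -- (4.2,0);
  \node at (1.5,-1.8) {dumbbell};
  \begin{scope}[xshift=7cm]
    \draw[thick] (0,0) circle (1);
    \draw[thick] (0,1) -- node[right]{$e$} (0,-1);
    \fill (0,1) circle (2pt) (0,-1) circle (2pt);
    \foreach \t in {0,155,205} \draw[dashed] (\t:1) -- (\t:1.5);
    \node at (120:1.27) {$b$};
    \node at (240:1.27) {$a$};
    \node at (305:1.3) {$b'$};
    \node at (55:1.3) {$a'$};
    \node at (0,-1.8) {theta};
  \end{scope}
  \begin{scope}[xshift=11.5cm]
    \draw[thick] (0,0) circle (1);
    \draw[thick] (0,1) -- node[right]{$d$} (0,.1);
    \draw[thick] (0,-.2) circle (.3);
    \fill (0,1) circle (2pt) (0,.1) circle (2pt);
    \foreach \t in {10,170,235} \draw[dashed] (\t:1) -- (\t:1.5);
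    \node at (125:1.27) {$b$};
    \node at (55:1.27) {$a$};
    \node at (.58,-.25) {$d'$};
    \node at (0,-1.8) {nested};
  \end{scope}
\end{tikzpicture}
\caption{The three shapes. Dashed segments stand for branches, whose number may vary.}
\label{fig:shapes}
\end{figure}

\subsection{Reading Off the Types}

\begin{lemma}\label{lem:types}
The quivers $Q(G)$ with $G\in\Gee_n$ are exactly the $n$-vertex quivers in Table~\ref{tab:types}.
\end{lemma}

\begin{proof}
We go through the shapes. Cycles are read counterclockwise, so that their branches are on the right and Corollary~\ref{cor:pieces}(iii) applies.

\textbf{Dumbbell.} Only the first and last edges of the bar can be stems, so there are three possibilities.
\begin{itemize}
\item Some edge of the bar is not a stem. These edges form a chain $c_1,\dots,c_2$, which contributes a doubly rooted quiver by Corollary~\ref{cor:pieces}(ii). By Lemma~\ref{lem:heads}, the rest of $G$ contributes a head at $c_1$ and a head at $c_2$. These are the paired types.
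\item The bar is one stem $d$, with loop $d'$. The other cycle is a chain $b,\dots,a$ of length $k\ge2$, and it meets the bar at the node $(a,b,d)$. So $Q(G)=P_k(b,a)+\Delta(a,b,d+d')$, which is Type V or V$'$.
\item The bar consists of two stems $d,f$, with loops $d',f'$. Name them so that their common node is $(c,d,f)$, where $c$ is the root of the only branch. This node contributes $\Delta(\bar c,d+d',f+f')$, and we obtain Type VI$'$.
\end{itemize}

\textbf{Nested.} The outer cycle is a chain $b,\dots,a$ of length $k$, and $k\ge2$ because $G$ has a leaf. The stem $d$ now points inward, so it meets this cycle at the node $(b,a,d)$. Thus $Q(G)=P_k(b,a)+\Delta(b,a,d+d')$, which is Type Vb or Vb$'$.

\textbf{Theta.} The middle edge $e$ divides the outer cycle into chains $b,\dots,a$ and $b',\dots,a'$ of lengths $r\ge s$, and $r\ge2$ because $G$ has a leaf. The ends of $e$ are $(e,b,a')$ and $(e,b',a)$, so
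\[
Q(G)=P_r(b,a)+P_s(b',a')+\Delta(e,b,a')+\Delta(e,b',a).
\]
For $s\ge2$ this is Type VI. For $s=1$ we have $a'=b'$, and the two triangles add up to the 4-cycle $a\to e\to b\to a'\to a$. This is Type Va or Va$'$.

In each case leading to a primed type, $G$ has exactly one branch. This branch is not a leg, since that would give $n=4$. So the spike or root required by the table is present.

Conversely, each row of the table occurs in one of the cases above, and in each case the branches can be chosen freely. By Corollary~\ref{cor:pieces} and Lemma~\ref{lem:heads}, we can thus realize any prescribed rooted quivers, doubly rooted quiver, spiked paths and heads. Every $n$-vertex quiver in the table is therefore $Q(G)$ for some $G\in\Gee_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:stretch}
Every $G\in\Gee_n$ can be transformed by flips into a map whose quiver is an orientation of $\tilde{D}_{n-1}$.
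\end{lemma}

\begin{proof}
If $G$ is nested, flipping the stem turns the loop and the stem into parallel edges, and we get a theta. If $G$ is a theta, flipping the middle edge closes each of the two outer chains into a cycle, and we get a dumbbell. So we may assume that $G$ is a dumbbell.

Suppose that some inner edge $e$, neither a loop nor part of the bar, meets the bar. If $e$ is the root of a branch, flipping it inserts it into the bar. Otherwise $e$ lies on one of the cycles. We may then label Figure~\ref{fig:flip} so that $b$ and $c$, possibly equal, lie on that cycle, and $a$ or $d$ lies on the bar. After the flip, $b$ and $c$ are consecutive on the cycle, and $e$ has been added to the end of the bar. In both cases we obtain a dumbbell with a longer bar.

The bar has at most $n$ edges, so this process stops. Both cycles are then loops and all branches are legs. The bar has $n-2\ge3$ edges, and in the quiver consecutive ones are joined by a single arrow, with the first and last duplicated by the two loops. This is an orientation of $\tilde{D}_{n-1}$.
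\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set $\{Q(G):G\in\Gee_n\}$ is nonempty, because two loops joined by a bar of $n-2$ edges, with a leg at each intermediate node, form a map in $\Gee_n$. By Lemmas~\ref{lem:trees}, \ref{lem:flip} and~\ref{lem:stretch}, the set is contained in the mutation class of $\tilde{D}_{n-1}$. By Lemma~\ref{lem:flip} it is closed under mutation, so it is the whole class. Lemma~\ref{lem:types} identifies it with the stated list.
\end{proof}

\section{Conclusion}

We have derived the mutation class of $\tilde{D}_{n-1}$ from the three shapes of a trivalent plane graph with two bounded faces. Dumbbells give the paired types and Types V, V$'$ and VI$'$. Thetas give Types VI, Va and Va$'$, and nested maps give Types Vb and Vb$'$. Every transition between these subtypes is a single flip, so the two computations in Lemma~\ref{lem:flip} take the place of the subtype-by-subtype analysis in the earlier proofs.

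\end{document}
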